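# On the oracle complexity of convex problems with functional constraints when growth and smoothness are assumed only on the domain

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Subgradient methods that switch between the objective and a functional constraint go back to Polyak [5], and their mirror descent versions to Nemirovski and Yudin [4]. If the steps are normalized, the objective need not be Lipschitz. The reason is a lemma of Nesterov [3, Lemma 3.2.1]. It implies that if $f$ is convex on the whole space and $f(x)-f(x_*)\le\omega(\|x-x_*\|)$ everywhere, then $N$ steps give the error $\omega(O(N^{-1/2}))$. Grimmer [6] developed this approach further. Matching lower bounds are known for linear $\omega$ [4] and quadratic $\omega$ [7]; see also [8] for methods that use only normal directions.

Stonyakin, Alkousa and Titov [1, Lemma 2], following [2], apply the lemma to functionals given only on a convex set $X$, with $\omega$ computed over $X$. Their main applications concern convex objectives of the form
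$$f=\max_i f_i,\qquad \max_i\|\nabla f_i(x_*)\|_*\le G. \tag{1.1}$$
For $X$ in the Euclidean unit ball, Corollaries 2 and 5 of [1] state errors of order
$$\frac G{\sqrt N}+\frac LN\qquad\text{and}\qquad \frac G{\sqrt N}+\frac L{N^{3/2}}. \tag{1.2}$$
The first is for pieces $f_i$ with $L$-Lipschitz gradients on $X$. The second is for pieces with $L$-Lipschitz Hessians on $X$ that vanish at $x_*$. As in [2], we bound the derivatives at $x_*$ of all pieces, which is the weakest reading of these claims.

The proof of Nesterov's lemma uses a point that may lie outside $X$. Drori [9] showed that a standard inequality for smooth convex functions can fail on a subset of the space. We show that the domain also changes the complexity: under the stated hypotheses **no first-order method attains either estimate (1.2)**. We then find the correct orders. Our lower bounds hold for randomized methods that query points of $X$, on specially constructed subsets of the Euclidean unit ball of dimension $O(N)$.

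First, we determine, up to an absolute factor, the dimension-free complexity of constrained problems with a convex growth bound $\omega$ on $X$ (Theorems 1 and 3, for small target error). It depends on the radius $\rho\le1/4$ of a ball inscribed in $X$. Without a Lipschitz bound on $f$, the necessary number of steps is of order $\rho^{-2}$ times the whole-space value.

Second, suppose that $G=0$ and that $f$ is convex on $X$, while the pieces need not be. Then the optimal errors in the two cases of (1.2) are of order
$$L\min\{(\rho^2N)^{-1},N^{-1/2}\}\qquad\text{and}\qquad L\min\{(\rho^2N)^{-3/2},N^{-1/2}\}$$
(Corollary 1). For small $\rho$, smoothness of the pieces gives no gain over the Lipschitz rate.

Third, assuming that every piece is convex on $X$ does not restore (1.2). The optimal errors are then of order
$$\frac G{\sqrt N}+\frac LN\ln\Big(e+\frac{GN}L\Big)\qquad\text{and, for }G\ge L/N,\qquad \frac G{\sqrt N}+\frac LN$$
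(Theorem 4). These exceed (1.2) by a factor of order $\ln N$ at $G=L/\sqrt N$, and of order $\sqrt N$ at $G=L/N$, respectively.

Theorems 1 and 2 of [1] are not affected. Neither is (1.2) when its hypotheses hold on the whole space, as they do for maxima of convex quadratics.

Section 2 fixes the setting, and Section 3 proves the upper bounds. Sections 4 and 5 contain the lower bounds. Section 6 gives a planar counterexample for the algorithms of [1], and a method that recovers the growth estimate on the standard simplex.

## 2. Problem statement and basic notions

Let $X$ be a compact convex set with nonempty interior and diameter at most $D$ in a finite-dimensional normed space. Let $f,g:X\to\mathbb R$ be convex and subdifferentiable; the subgradient inequality is required only on $X$. We consider the problem
$$f(x)\to\min_{x\in X},\qquad g(x)\le0,$$
and fix a solution $x_*$, with $f_*=f(x_*)$. A point $x\in X$ is a *$(\delta_f,\delta_g)$-solution* if $f(x)-f_*\le\delta_f$ and $g(x)\le\delta_g$.

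At a point of $X$, the oracle returns the values of $f$ and $g$ and one subgradient of each, with
$$\|\nabla f(x)\|_*\le M_f,\qquad \|\nabla g(x)\|_*\le M_g.$$
We allow $M_f=\infty$. For a finite maximum (1.1), the oracle returns the gradient of an active piece. This is a subgradient of $f$, since the directional derivatives of $f$ dominate those of an active piece. A method knows $X$ and all parameters, makes $N\ge1$ calls, and outputs a point of $X$.

The growth condition is
$$f(x)-f_*\le\omega(\|x-x_*\|)\qquad\forall x\in X, \tag{2.1}$$
where $\omega:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, and $\omega(0)=0$.

Let $d$ be a continuously differentiable, 1-strongly convex prox-function with Bregman divergence $V$, and put
$$\mathrm{Mirr}_x(p)=\arg\min_{u\in X}\{\langle p,u\rangle+V(x,u)\}.$$
We take $x^0=\arg\min_Xd$ and assume $V(x^0,u)\le\Theta_0^2$ on $X$. In the *Euclidean setting*, $X$ lies in the Euclidean unit ball and $d=\frac12\|\cdot\|^2$, so we take $D=2$ and $\Theta_0^2=1/2$.

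We use the following known inequality (see [2, Lemma 1]).

**Lemma 1.** *If $x^+=\mathrm{Mirr}_x(p)$, then for every $u\in X$*
$$\langle p,x-u\rangle\le\tfrac12\|p\|_*^2+V(x,u)-V(x^+,u).$$

We say that the *optimal error* of a class in the Euclidean setting is *of order $E(N)$* if the following two statements hold with absolute constants $C,c>0$.

- In any dimension, a deterministic method guarantees $f-f_*\le CE(N)$.
- For every $N$ there is a set $X$ of dimension $O(N)$ on which every randomized method has error at least $cE(N)$, with probability at least $1/2$, on some problem of the class.

## 3. Mirror descent with normalized steps and its convergence estimates

We use a variant of the switching methods of [1, 2] in which both kinds of steps are normalized.

**Algorithm 1.** Input: $h>0$, $\delta_g>0$, $N=\lceil2\Theta_0^2/h^2\rceil$. For $k=0,\dots,N-1$:

1. If $g(x^k)\le\delta_g$, set $p^k=\nabla f(x^k)$ (a productive step). Otherwise set $p^k=\nabla g(x^k)$ (a nonproductive step).
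2. If $p^k=0$, stop. Otherwise set $x^{k+1}=\mathrm{Mirr}_{x^k}(hp^k/\|p^k\|_*)$.

Output the productive point with the least value of $f$.

Summing Lemma 1 over the steps shows that for every $u\in X$ there is a step $k$ with
$$\langle p^k,x^k-u\rangle\le h\|p^k\|_*. \tag{3.1}$$

Suppose that $X$ contains a ball $B(q,\rho)$. For $\delta_f,\delta_g>0$ put
$$r_f=\omega^{-1}(\delta_f),\quad r_g=\frac{\delta_g}{M_g},\quad \ell=\frac{\delta_f}{M_f},\quad r=\min\{r_f,r_g\},$$
$$h_*=\max\Big\{\frac{\rho r}D,\ \min\{\ell,r_g\}\Big\}.$$
The next estimate follows from the classical homothety argument of [4].

**Theorem 1.** *If (2.1) holds, $r\le D$ and $h\le h_*$, then Algorithm 1 returns a $(\delta_f,\delta_g)$-solution.*

*Proof.* 1) Let $h\le\rho r/D$. Apply (3.1) to $u=x_*+\frac rD(q-x_*)$. The ball $B(u,h)$ lies in $X\cap B(x_*,r)$, and it contains a point $x$ with $\langle p^k,x-x^k\rangle\ge0$. A nonproductive step would give
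$$\delta_g<g(x^k)\le g(x)\le M_gr\le\delta_g.$$
So the step is productive, and $f(x^k)\le f(x)\le f_*+\delta_f$.

2) Let $h\le\min\{\ell,r_g\}$. Apply (3.1) to $u=x_*$. A nonproductive step would give $\delta_g<g(x^k)-g(x_*)\le hM_g\le\delta_g$. So the step is productive, and $f(x^k)-f_*\le hM_f\le\delta_f$. ∎

For convex pieces there is a substitute for Nesterov's lemma that does not involve $\rho$.

**Theorem 2.** *Let $f$ have the form (1.1), with all $f_i$ convex on $X$. Let $p$ be the gradient of a piece active at $y\in X$, and suppose $\langle p,y-x_*\rangle\le h\|p\|_*$, where $h>0$.*

*(a) If the gradients of the pieces are $L$-Lipschitz on $X$, then*
$$f(y)-f_*\le2Gh+(2J+3)Lh^2,\qquad J=\Big\lceil\log_2\max\Big\{1,\frac{GD}{Lh^2}\Big\}\Big\rceil.$$

*(b) If their Hessians are $L$-Lipschitz on $X$ in the operator norm and vanish at $x_*$, then*
$$f(y)-f_*\le2Gh+LDh^2.$$

*Proof.* Assume $f(y)>f_*$, and let $f_i$ be the active piece. Put $x_\tau=x_*+\tau(y-x_*)$, $\phi(\tau)=f_i(x_\tau)$ and $S=\phi'(1)$. Since $\phi(0)\le f_*<\phi(1)$,
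$$f(y)-f_*\le S\le h\|p\|_*,\qquad \int_0^1\tau\phi''(\tau)\,d\tau=S-\phi(1)+\phi(0)\le S. \tag{3.2}$$
For a positive semidefinite form $H$, the Cauchy–Schwarz inequality gives
$$\|H\xi\|_*^2\le\|H\|\,\langle H\xi,\xi\rangle. \tag{3.3}$$

(a) For $\sigma<\tau$ we have the cocoercivity inequality (cf. [10])
$$\|\nabla f_i(x_\tau)-\nabla f_i(x_\sigma)\|_*^2\le L(\tau-\sigma)(\phi'(\tau)-\phi'(\sigma)).$$
For a $C^2$ function, this is (3.3) applied to the mean Hessian on the segment. The general case follows by mollifying in the interior of $X$ and passing to the boundary by continuity.

Split $[0,1]$ at $2^{-1},\dots,2^{-J}$. By (3.2), the products $(\tau-\sigma)(\phi'(\tau)-\phi'(\sigma))$ over the $J$ intervals of the form $[\sigma,2\sigma]$ sum to at most $S$. On $[0,2^{-J}]$ the product is at most $2^{-J}(S+GD)\le S+Lh^2$. Adding the $J+1$ increments of the gradient and using Cauchy–Schwarz, we obtain
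$$S\le Gh+h\sqrt{(J+1)L(2S+Lh^2)}\le Gh+(J+1)Lh^2+\tfrac14(2S+Lh^2).$$
This proves (a).

(b) Here $\|\nabla^2f_i(x_\tau)\|\le LD\tau$. By (3.3) and (3.2),
$$\|p\|_*\le G+\int_0^1\sqrt{LD\tau\phi''(\tau)}\,d\tau\le G+\sqrt{LDS}.$$
Hence $S\le Gh+S/2+LDh^2/2$. ∎

**Remark 1.** Take $\delta_g=M_gh$. As in part 2 of the proof of Theorem 1, inequality (3.1) with $u=x_*$ holds at a productive step. So the output of Algorithm 1 satisfies the bounds of Theorem 2, together with $g\le M_gh$.

## 4. Lower bounds under a growth condition

We start from the hidden-sign problem on a cube [4] and give each vertex of the cube a label in additional coordinates. The labels move every vertex a constant distance away from the convex hull of the others. A growth bound at the solution then says little about the rest of the domain.

Fix $N$ and put
$$T=N+1,\qquad m=16T,\qquad a=\frac1{8\sqrt T}.$$
Choose unit vectors $\varphi_s\in\mathbb R^{12m}$, $s\in\{\pm1\}^m$, with $\langle\varphi_s,\varphi_{s'}\rangle\le1/2$ for $s\ne s'$. They exist: by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^me^{-3m/2}<1$.

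Write points as $x=(z,w,\lambda)\in\mathbb R^m\times\mathbb R^{12m}\times\mathbb R$. For $0<\rho\le1/4$ define
$$x_s=(-as,\tfrac12\varphi_s,0),\qquad K=\operatorname{conv}\{x_s\},\qquad X_\rho=\operatorname{conv}\big(K\cup B((0,0,\tfrac12),\rho)\big).$$
Both sets lie in the unit ball. For a given $s$, introduce the affine functions
$$t=t_s(x)=1-2\langle\varphi_s,w\rangle,\qquad \zeta_i=s_iz_i+a,\qquad A_i=\zeta_i-4\rho\lambda-a/2.$$

**Lemma 2.** *On $K$ we have $0\le\zeta_i\le4at$ and $t\le2$. On $X_\rho$ we have*
$$0\le\lambda\le\|x-x_s\|,\qquad t\le2\|x-x_s\|,\qquad A_i\le\min\{4at,2a\}-a/2,$$
*and $t_s+t_{s'}\ge1/2$ for $s\ne s'$.*

*Proof.* At $x_s$ we have $t=\zeta_i=\lambda=0$, which gives the two bounds involving $\|x-x_s\|$. The other inequalities are affine, so it suffices to check them at the vertices and on the ball. At the other vertices, $\zeta_i\in\{0,2a\}$, $1/2\le t\le2$ and $\lambda=0$. On the ball, $t\ge1/2$, $\lambda\ge1/4$ and $\zeta_i\le a+\rho$. ∎

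Call $x$ *blind* for $s$ if $\max_is_iz_i\ge0$ and $t_s(x)\ge1/4$. At a blind point $\max_i\zeta_i\ge a$, and therefore
$$\lambda\ge\frac a{16\rho}\qquad\text{or}\qquad\max_iA_i\ge\frac a4. \tag{4.1}$$
Order the indices by decreasing $|z_j|$, breaking ties by index. Let $i(x,s)$ be the first maximizer of $s_jz_j$ in this order. The sign-revealing argument below is standard; see [4, 11].

**Lemma 3.** *Let a problem on $X_\rho$, or on $K$, be assigned to each $s$. Suppose that at points blind for $s$, the oracle's answer is a fixed function of $x$, $i=i(x,s)$ and $s_i$. Then for every randomized method with $N$ calls there is an $s$ for which its output is blind with probability at least $1/2$.*

*Proof.* Draw $s$ uniformly and answer all queries by the fixed function, extended arbitrarily. This run agrees with the true run up to the first query that is not blind. Counting the output as a query, it suffices to show that all $T$ queries of this run are blind with probability at least $1/2$.

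At each query, reveal the still unknown signs in the above order, until one satisfies $s_jz_j\ge0$ or none remain. The revealed signs determine $i$ and $s_i$, and the others stay uniform.

Each new sign ends the scan with probability at least $1/2$, so the expected total number revealed is at most $2T$. With probability at least $3/4$ this number is at most $8T=m/2$. In that case $\max_js_jz_j\ge0$ at every query.

By Lemma 2, a query has $t_{s'}<1/4$ for at most one $s'$. While at least $8T$ signs are unknown, this $s'$ equals $s$ with conditional probability at most $2^{-8T}$. The total failure probability is thus at most $1/4+T2^{-8T}<1/2$. Averaging over $s$ completes the proof. ∎

In the Euclidean setting, Theorem 1 uses $\lceil h_*^{-2}\rceil$ calls. This is optimal in all the parameters.

**Theorem 3.** *In the Euclidean setting, let $\rho\le1/4$, $r_f\le1/128$ and $N+1<(512h_*)^{-2}$. For every randomized method with $N$ calls there is a problem on $X_\rho\subset\mathbb R^{208(N+1)+1}$, satisfying (2.1) and the bounds $M_f$, $M_g$, on which the method fails to return a $(\delta_f,\delta_g)$-solution with probability at least $1/2$.*

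*Proof.* The assumption on $N$ says that $a>64h_*$. We construct problems with solution $x_s$ for which no blind point is a $(\delta_f,\delta_g)$-solution.

1) Let $\ell\ge r_g$, so that $a>r_g$. Take $f=0$ and $g=M_g\max_i\zeta_i$. At blind points $g\ge M_ga>\delta_g$.

2) Let $\ell<r_g$, so that $a>32\rho r$ and $a>8\ell$. Take $g=M_g\lambda$ and
$$f=\max\{\psi(\lambda),\ b\max_iA_i\}, \tag{4.2}$$
where
$$\psi(\lambda)=\frac{\delta_f\,(\lambda-r_f)_+}{\max\{r_f,\ell\}},\qquad b=\frac{5\delta_f}a.$$
Then $f$ is convex and nonnegative, and $f(x_s)=g(x_s)=0$. The slope of $\psi$ is at most $M_f$, and $\|b\nabla A_i\|\le\sqrt2\,b\le M_f$.

We check (2.1). Convexity of $\omega$ gives $\psi(\lambda)\le\omega(\lambda)\le\omega(\|x-x_s\|)$. If $\|x-x_s\|\le1/16$, then $A_i\le0$ by Lemma 2. Otherwise
$$bA_i\le\tfrac{15}2\delta_f\le\omega(8r_f)\le\omega(\|x-x_s\|).$$

Now let $x$ be blind. In the second case of (4.1), $f(x)\ge\frac54\delta_f$. In the first case, $\lambda>2\max\{r,\ell\}$. This gives $g(x)>\delta_g$ if $r=r_g$, and $\psi(\lambda)>\delta_f$ if $r=r_f$.

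In both constructions, let the oracle use the index $i(x,s)$ for the maximum over $i$, and prefer $\psi$ in a tie in (4.2). Then Lemma 3 applies. ∎

**Remark 2.** If $M_f=\infty$, the theorem applies to every $N$ once $\rho$ is small. Thus, under (2.1) alone, a fixed accuracy can require a number of calls proportional to the dimension.

The same construction applies to smooth pieces. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

**Corollary 1.** *Let $j\in\{2,3\}$ and $\rho\le1/4$. In the Euclidean setting, consider problems with $g\equiv-1$ on sets $X$ containing a ball of radius $\rho$. Let $f=\max_if_i$ be convex on $X$. Suppose that the derivatives of order $j-1$ of the pieces are $L$-Lipschitz on $X$, and that their derivatives of orders $1,\dots,j-1$ vanish at $x_*$. Then the optimal error is of order*
$$L\min\{(\rho^2N)^{-j/2},\ N^{-1/2}\}.$$

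*Proof.* We may take $\omega(\tau)=L\tau^j/j!$ and $M_f=2L$. Theorem 1 with $h=N^{-1/2}$ and large $\delta_g$ gives the error $2Lh$, and also $\omega(2h/\rho)$ if $h\le\rho$. This proves the upper bound.

For the lower bound, use (4.2) with $\psi(\lambda)=L\lambda^j/j!$ and $b=cL$. Since $A_i\le0$ when $t\le1/8$, on $X_\rho$ this function is the maximum of the smooth pieces
$$f_0=\psi(\lambda),\qquad f_i=b\,\chi(8t)A_i.$$
They satisfy the hypotheses at $x_*=x_s$ if the absolute constant $c$ is small.

The oracle of Theorem 3 returns the gradient of an active piece, because $bA_i>\psi(\lambda)$ implies $t>1/8$. By (4.1), the error at a blind point is at least $\min\{\psi(a/(16\rho)),\,ba/4\}$. Apply Lemma 3. ∎

**Remark 3.** We do not claim that projection onto $X_\rho$ is cheap. The proofs also work with orthonormal $\varphi_s\in\mathbb R^{2^m}$. Then $K$ is a simplex, and projection onto $K$ or $X_\rho$ is a conic quadratic program of size polynomial in the dimension. That dimension is exponential in $N$.

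## 5. On the optimal rates for maxima of convex functionals

The pieces in Corollary 1 are not all convex. To obtain convex pieces, we use the fact that $(t,\zeta_i)$ maps $K$ into the thin wedge
$$W=\{(t,\zeta):0\le\zeta\le4at,\ t\le2\}.$$
We regard $K$ as a subset of its affine hull, where it has nonempty interior and lies in a unit ball. Restriction to the hull does not increase derivative bounds or the information in an oracle answer.

**Lemma 4.** *Let $F$ be convex and differentiable on $W$. Suppose that for $t\ge1/4$ it is an increasing function of $\zeta$ alone, and that $\Delta=F(1,a)-F(0,0)>0$. For $0<\kappa<\Delta/16$ put $g\equiv-1$ and*
$$f=\max\{F(0,0)+\kappa\|x-x_s\|^4,\ \max_iF(t,\zeta_i)\}.$$
*Then $x_s$ is the unique minimizer of $f$ on $K$. For every randomized method with $N$ calls there is an $s$ for which its error is at least $\Delta$ with probability at least $1/2$.*

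*Proof.* All pieces equal $F(0,0)$ at $x_s$, and the quartic piece is larger elsewhere. At a blind point, the piece $i=i(x,s)$ has value at least $F(0,0)+\Delta$. It exceeds the quartic piece and is active. Its value and gradient depend only on $x$, $i$ and $s_i$, so Lemma 3 applies. ∎

The gradient and Hessian of the quartic piece vanish at $x_s$. For small $\kappa$ it satisfies all the bounds required below.

**Theorem 4.** *In the Euclidean setting, consider objectives (1.1) whose pieces are convex on $X$, and let $L>0$.*

*(a) If the pieces have $L$-Lipschitz gradients on $X$, then for all $G\ge0$ the optimal error is of order*
$$\frac G{\sqrt N}+\frac LN\ln\Big(e+\frac{GN}L\Big).$$

*(b) If they have $L$-Lipschitz Hessians on $X$ that vanish at $x_*$, then for $G\ge L/N$ the optimal error is of order*
$$\frac G{\sqrt N}+\frac LN.$$

*The upper bounds hold together with $g\le M_g/\sqrt N$. The lower bounds hold already for $g\equiv-1$.*

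*Proof.* The upper bounds follow from Theorem 2 and Remark 1 with $h=N^{-1/2}$. For the lower bounds it suffices to treat each summand separately.

1) The choice $F=G\zeta$ is admissible in both cases and gives $\Delta=G/(8\sqrt T)$.

2) For the logarithm, put
$$\Lambda=\min\{1+32GT/L,\ \sqrt T\},\qquad t_0=\frac1{8\Lambda}\in[a,\tfrac18],\qquad \gamma(t)=\Big(\frac1{t+t_0}-8\Big)_+.$$
The function $\gamma$ is Lipschitz and nonincreasing on $[0,\infty)$, and it vanishes for $t\ge1/8-t_0$. Define
$$\beta(t)=\int_0^t\gamma(u)\,du,\qquad \alpha(t)=\int_t^\infty(u-t)\Big(\frac{\gamma(u)^2}2+4u|\gamma'(u)|\Big)du,$$
$$F_1(t,\zeta)=\zeta^2+a\beta(t)\zeta+a^2\alpha(t).$$

*Convexity and smoothness.* The function $F_1$ is $C^1$ and piecewise $C^2$, with
$$\partial_{\zeta\zeta}F_1=2,\qquad\partial_{t\zeta}F_1=a\gamma,\qquad\partial_{tt}F_1=\tfrac12a^2\gamma^2+a|\gamma'|(4at-\zeta).$$
Its Hessian is therefore positive semidefinite on $W$. On the support of $\gamma$ we have $\alpha''\le(t+t_0)^{-2}$, so
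$$\partial_{tt}F_1\le a^2\alpha''\le a^2/t_0^2\le1.$$
The gradients of $t$ and $\zeta_i$ are orthogonal, with norms $2$ and $1$. Hence the Hessian of $x\mapsto F_1(t,\zeta_i)$ has trace at most $6$. The pieces obtained from $F=LF_1/8$ thus have $L$-Lipschitz gradients on $K$.

*The gradient at the solution.* We have $\beta(0)=0$ and $|\alpha'(0)|\le1/t_0-8=8(\Lambda-1)$. So the gradients of these pieces at $x_s$ have norm at most
$$2La^2(\Lambda-1)=\frac{L(\Lambda-1)}{32T}\le G.$$

*The gap.* Put $B=\int_0^\infty\gamma=\ln\Lambda-1+1/\Lambda\ge0$. For $t\ge1/4$ we have $F_1=\zeta^2+aB\zeta$. Since $u\gamma(u)\le1$ and $u^2|\gamma'(u)|\le1$, and the support of $\gamma$ has length at most $1/8$, we get $\alpha(0)\le(B+1)/2$. Hence
$$\Delta\ge\frac{La^2}{16}(1+B)\ge\frac{L\max\{1,\ln\Lambda\}}{1024\,T}.$$

If $1+32GT/L\le T$, then $\ln\Lambda\ge\frac12\ln(1+32GT/L)$, as required. Otherwise $G>L/64$. In that case the inequality $\ln(e+y)\le1+\sqrt y$ shows that the logarithmic summand is $O(G/\sqrt N)$, and part 1 suffices.

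3) For (b), let $0<\tau\le1/8$ and $\eta(t)=\chi(t/\tau)$. The derivatives of $\eta$ vanish outside $[\tau/2,\tau]$, and on this interval $\zeta\le4a\tau$. Thus on $W$
$$\big(|(\eta^2)''|+8(\eta')^2\big)\zeta^2\le C_0a^2\,\mathbf 1_{[\tau/2,\tau]}(t),$$
with $C_0$ independent of $\tau$ and $a$. Fix $\tau$ so that $2C_0\tau^2\le1/2$.

Now let $\alpha$ vanish for $t\ge2\tau$ and satisfy
$$\alpha''(t)=C_0\,\chi(2t/\tau)\big(1-\chi(t/(2\tau))\big).$$
Then $\alpha''=C_0$ on $[\tau/2,\tau]$, and $\alpha(0)\le2C_0\tau^2\le1/2$. For $F_2=\eta(t)^2\zeta^2+a^2\alpha(t)$ we obtain
$$\partial_{\zeta\zeta}F_2=2\eta^2,\qquad\partial_{t\zeta}F_2=4\eta\eta'\zeta,\qquad\partial_{tt}F_2\ge8(\eta')^2\zeta^2.$$
So $F_2$ is convex on $W$.

Its third derivatives are bounded on $W$ by an absolute constant. At the origin, its Hessian vanishes and its gradient is $O(a^2)$. For $t\ge1/4$ it equals $\zeta^2$.

Consequently, for a small absolute constant $c$, the pieces obtained from $F=cLF_2$ have $L$-Lipschitz Hessians, and their gradients at $x_s$ have norm at most $L/N\le G$. Lemma 4 applies with $\Delta\ge cLa^2/2$. ∎

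**Remark 4.** We have not determined the optimal error in case (b) for $G$ much smaller than $L/N$.

## 6. Two examples

### 6.1. A cubic polynomial on a triangle

The algorithms of [1] can miss their stated accuracy even for a single smooth function in the plane. Let $1/\varepsilon$ be an integer greater than $192$, let $\delta=\varepsilon/6$, and put
$$X=\{0\le x_2\le\delta x_1,\ x_1\le1\},\qquad f=x_1x_2^2+\delta x_1^2x_2+\delta^2x_1^3.$$
On $X$, the Hessian has nonnegative diagonal and determinant $4(\delta x_1-x_2)(2\delta x_1+x_2)\ge0$, so $f$ is convex there. The Hessian is 4-Lipschitz. Both the gradient and the Hessian vanish at $x_*=0$.

On the lower edge, $\nabla f=\delta x_1^2(3\delta,1)$. Since $f\le3\delta^2\|x\|^3$ on $X$, Lemma 2 of [1] at the point $(1,0)$ would give $\delta^2\le81\delta^5$, which is false.

Now take $g\equiv-1$, $M_g=1$, $x^0=(1,0)$, $d=\frac12\|x-x^0\|^2$ and $\Theta_0^2=1/2$. Algorithms 1 and 2 of [1] then make $\varepsilon^{-2}$ normalized steps of length $\varepsilon$, each followed by projection. Every iterate lies on the lower edge, and each step decreases $x_1$ by at most $3\delta\varepsilon$.

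Hence $x_1\ge1/2$ throughout, and the error is at least $\varepsilon^2/288$. This exceeds the bound $2\varepsilon^3/3$ given by [1, Corollary 4].

### 6.2. The standard simplex

A small inscribed ball does not make every domain hard. Let $X$ be the standard simplex in $\mathbb R^n$ with the $\ell_1$ norm. Its inradius within its affine hull is $O(1/n)$.

Start Algorithm 1 at the uniform distribution and replace step 2 by
$$u_i=\frac{\langle p^k,x^k\rangle-p^k_i}{\max_jp^k_j-\langle p^k,x^k\rangle},\qquad x_i^{k+1}=x_i^k\Big(1+\frac{\varepsilon u_i}{1+\varepsilon}\Big),\qquad\varepsilon=\frac r2.$$
Stop if all coordinates of $p^k$ are equal. Since $\min_iu_i=-1$ and $\langle u,x^k\rangle=0$, the iterates remain positive probability vectors. The update has the form of the Prod and Soft-Bayes rules [12, 13].

**Theorem 5.** *If (2.1) holds on the simplex and $r\le1$, this method returns a $(\delta_f,\delta_g)$-solution whenever $N>12r^{-2}\ln n$. No bound on the subgradients of $f$ is needed.*

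*Proof.* Suppose that $x^k$ is not a $(\delta_f,\delta_g)$-solution. Then $\langle p^k,x^k-x\rangle>0$ on $X\cap B(x_*,r)$. So the method does not stop, and $\langle u,x\rangle>0$ on this set.

Remove mass $\varepsilon$ from $x_*$, starting with the coordinates with the largest $u_i$. Let $x'$ be the remainder, and let $\theta$ be the last value of $u_i$ reached. Placing the removed mass on a coordinate with $u_j=-1$ gives a point of $X\cap B(x_*,r)$. Hence $\langle u,x'\rangle>\varepsilon$. It follows that $\theta>0$ and
$$\sum_ix_{*,i}\min\{u_i,\theta\}=\langle u,x'\rangle+\varepsilon\theta>\varepsilon(1+\theta).$$

Put $R=\ln(1+\varepsilon(1+\theta))$. Monotonicity of the logarithm and its chord bound for $u_i\in[-1,\theta]$ give
$$\ln\frac{x_i^{k+1}}{x_i^k}\ge-\ln(1+\varepsilon)+R\,\frac{1+\min\{u_i,\theta\}}{1+\theta}.$$
Using $R/(e^R-1)\ge1-R/2$ and $R\ge\ln(1+\varepsilon)$, we obtain
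$$\sum_ix_{*,i}\ln\frac{x_i^{k+1}}{x_i^k}\ge\varepsilon\Big(-1+\frac R{e^R-1}+R\Big)\ge\frac{\varepsilon R}2\ge\frac{\varepsilon^2}3.$$

The left side is the decrease of the relative entropy of $x_*$ with respect to the iterate. This entropy is nonnegative and initially at most $\ln n$, so one of the first $N$ iterates is a $(\delta_f,\delta_g)$-solution. That iterate is productive, and the output is therefore a $(\delta_f,\delta_g)$-solution too. ∎
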